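\documentclass{svjour3}
\usepackage{amssymb,amsmath}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\br}{\operatorname{br}}
\newcommand{\Sing}{\operatorname{Sing}}
\newcommand{\rank}{\operatorname{rank}}

\begin{document}

\title{Deciding whether a quadric meets an irreducible hypersurface}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Deciding whether a quadric meets a hypersurface}
\institute{}
\maketitle

\begin{abstract}
The intersection of two real quadrics can be decided efficiently in every dimension. We ask which other surfaces may replace one of them. For an integer polynomial $F$ of degree $d$ in $n$ variables, irreducible over $\C$, let $\kappa$ be the least number of quadrics whose intersections sweep out $\{F=0\}$. A randomized algorithm that only evaluates $F$ decides whether a quadric meets the real hypersurface in time $(nd)^{O(\kappa)}$ times a polynomial in the bit length. Conversely, given points where $F$ has opposite signs, clique problems of size $\Omega(\kappa^{1/8})$ reduce in randomized polynomial time to intersecting this one hypersurface with an ellipsoid. In fixed degree, small $\kappa$ means that $F$ is a polynomial in few quadratics.

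\keywords{Intersection of quadrics, QCQP, Birch rank, NP-hardness, Polynomial optimization.}
\end{abstract}

\section{Introduction}

P\'olik and Terlaky \cite[2007]{PT} asked for a way to tell whether two quadrics in $\R^n$ meet that avoids computing their intersection. Nguyen, Sheu and Xia \cite[2020]{NSX} answered by studying the infimum of the quartic $f_1^2+f_2^2$ and its attainment. Further criteria appear in Wang, Sheu and Nguyen \cite[2026]{WSN}. The paper \cite{NSX} ends with the hope that its method, which exploits a quadratic function of quadratics, will reach other quartics. This suggests the question we study: {\it for which hypersurfaces can one efficiently decide whether a quadric meets them?}

For $l$ polynomials of degree $d$, the general algorithms take time $(ld)^{O(n)}$ (Renegar \cite[1992]{Ren}). A fixed number of quadratics can be handled in polynomial time; see Barvinok \cite[1993]{Bar} for the homogeneous case and Bienstock \cite[2016]{Bie} for approximate optimization. Grigoriev and Pasechnik \cite[2005]{GP} solve $\Phi(q_1(x),\dots,q_k(x))=0$ in time $(nd)^{O(k)}$, provided that $\Phi$ and the quadratics $q_i$ are supplied. On the negative side, Nesterov \cite[2003]{Nes} showed that maximizing a cubic form over the sphere is NP-hard. There the cubic is built from the instance, so the result says nothing about a prescribed surface.

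We show that one geometric quantity governs the problem in both directions. By a {\it quadratic} we mean a polynomial of degree at most two, and {\it irreducible} means irreducible over $\C$.

\begin{definition}\label{def:kappa}
Let $F$ be irreducible and $X=\{x\in\C^n:F(x)=0\}$. The {\it sweeping number} $\kappa(F)$ is the least $k$ such that a generic point of $X$ lies on a set $\{q_1=\dots=q_k=0\}\subset X$, where the $q_i$ are complex quadratics that may depend on the point. For every quadratic $F$, irreducible or not, we put $\kappa(F)=1$.
\end{definition}

\begin{example}
An irreducible $F=\Phi(q_1,\dots,q_k)$ has $\kappa(F)\le k$. An irreducible resultant $F(x)={\rm Res}_t(g_1(t,x),g_2(t,x))$, with $g_1,g_2$ quadratic in $x$ and of any degree in $t$, has $\kappa(F)\le2$. The discriminant that describes the envelope of a moving quadric is of this type.
\end{example}

Our results, for polynomials with integer coefficients of bit length $L$, are as follows.
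\begin{itemize}
\item[$\bullet$] Let each of $F_1,\dots,F_l$ be irreducible or quadratic, and let $\kappa=\sum_j\kappa(F_j)$. Real feasibility of a system of conditions $F_j=0$ or $F_j\ge0$ can be decided in randomized time $(lnd)^{O(\kappa)}L^{O(1)}$ (Theorem \ref{th:alg}). The algorithm only evaluates the $F_j$. It needs no decomposition, smoothness, compactness or Slater condition.
\item[$\bullet$] Let $F$ be {\it any} irreducible polynomial, given with rational points where it takes opposite signs. Clique problems of size $\Omega(\kappa(F)^{1/8})$ reduce in randomized polynomial time to deciding whether an ellipsoid meets $\{F=0\}$ (Theorem \ref{th:hard}). Only the ellipsoid depends on the graph.
\item[$\bullet$] For a uniform family of such polynomials (defined in Subsection \ref{sec:dich}), intersection with a quadric is decidable in randomized quasi-polynomial time if and only if $\kappa$ is polylogarithmic. The ``only if'' part assumes that the clique problem needs circuits of size $2^{m^{\Omega(1)}}$ (Theorem \ref{th:dich}).
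\item[$\bullet$] In fixed degree, an irreducible real $F$ is a polynomial in $(\kappa(F)+1)^{O(1)}$ real quadratics. For quartics the outer polynomial can be taken quadratic (Theorem \ref{th:comp}). In the sense of the previous item, the structure singled out in \cite{NSX} is thus the only tractable one in degree four.
\end{itemize}

The link between the two directions is the rank of the third derivative of $F$ at a generic point of $X$. We prove that it agrees with $\kappa(F)$ up to constants (Theorem \ref{th:sweep}). The proofs adapt several earlier ideas.
\begin{itemize}
\item Lines that osculate a hypersurface in a degenerate way at a generic point lie in it (Landsberg \cite[2003]{Lan}). Lemma \ref{l:lines} is a variant of that argument.
\item A diagonal perturbation bounds the corank of a pencil of quadratics (Grigoriev and Pasechnik \cite[2005]{GP}). It is the basis of Lemma \ref{l:few}.
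\item Forms of odd degree can be diagonalized on a subspace (Birch \cite[1957]{Bir}), and cubics of high rank degenerate to all cubics in few variables (Derksen, Eggermont and Snowden \cite[2017]{DES}). Lemma \ref{l:frame} is a real, polynomial-time counterpart.
\item A form of low strength is a polynomial in few of its derivatives (Bik, Draisma, Lampert and Ziegler \cite[Theorem 1.7, 2025]{BDLZ}). We reuse their argument in Section \ref{sec:comp}.
\end{itemize}

\noindent{\bf Notations}

We write $G_z=DF(z)$, $H_z=D^2F(z)$ and $T_z=D^3F(z)$, viewed as symmetric multilinear forms. ``Generic'' means outside a proper Zariski closed subset. Always $n,d\ge2$. In algorithmic statements a polynomial has degree at most $d$ and integer coefficients of bit length at most $L$. It is given by $n,d,L$ and an oracle for its exact values at rational points. Its derivatives and compositions are computed by interpolation. Time counts bit operations and oracle calls.

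\section{Preliminary results}

For a symmetric trilinear form $T$ on $\C^n$, put
$$\Sing T=\{w:T(w,w,\cdot)=0\},\qquad \br T=n-\dim\Sing T .$$
The number $\br T$ is the {\it Birch rank}. Closed cones of codimensions $a$ and $b$ meet in codimension at most $a+b$. Hence, for every linear map $A$,
\begin{equation}\label{eq:br}
\br(T+T')\le\br T+\br T',\qquad \br(T\circ A)\le\br T .
\end{equation}
By semicontinuity of fibre dimension, the condition $\br T\le r$ is Zariski closed.

\begin{definition}
For irreducible $F$, let $\rho(F)=\max_{z\in X}\br T_z$. This is the value of $\br T_z$ at a generic $z\in X$.
\end{definition}

\begin{theorem}{\rm\cite{Ren}, \cite[Chapter 14]{BPR}}\label{th:qe}
Consider a first-order formula over $\R$ with $N$ free variables, $s$ polynomials of degree at most $D\ge2$, and a bounded number of quantifier blocks whose sizes have product $\Pi$. It is equivalent to a quantifier-free formula in which the number and the degrees of the polynomials are $(sD)^{O((N+1)\Pi)}$. If $N=0$ and the coefficients are integers of bit length $L$, it can be decided in time $(sD)^{O(\Pi)}L^{O(1)}$.
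\end{theorem}

\begin{theorem}{\rm\cite{KM}, \cite[\S9]{Mil}}\label{th:km}
If the critical set of a nonzero complex form $f$ of degree at least two has codimension $r$, then $\{f=1\}$ is $(r-2)$-connected.
\end{theorem}

\begin{theorem}{\rm\cite{Dol}}\label{th:dold}
Let a nontrivial finite group act freely on the sphere $S^N$, and also act on an $N$-connected space $Z$. There is no continuous equivariant map $Z\to S^N$.
\end{theorem}

\begin{theorem}{\rm\cite{MS,Nes}}\label{th:ms}
For a graph with clique number $c$, take a variable $s_i$ for each vertex and a variable $s_{ij}$ for each edge. The maximum of $P(s)=\sum_{ij\ {\rm edge}}s_is_js_{ij}$ on the unit sphere is $\gamma_c=\sqrt{\frac{2}{27}(1-\frac1c)}$.
\end{theorem}

The next lemma lets an algorithm make generic choices.

\begin{lemma}\label{l:random}
Let a set of measure zero be defined by a formula as in Theorem \ref{th:qe}, with $N,s,D,\Pi\le(nd)^{O(1)}$. A uniformly random point of a grid with $2^{(nd)^{O(1)}}/\epsilon$ values in each coordinate lies in the set with probability at most $\epsilon$.
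\end{lemma}

\proof
The set has no interior point. So it lies in the zero set of the product of the nonzero polynomials in a quantifier-free description. This product has degree $2^{(nd)^{O(1)}}$, and the Schwartz--Zippel lemma applies. \hfill$\Box$
\endproof

\section{Sweeping a hypersurface by intersections of quadrics}

In this section $F$ is irreducible.

\subsection{Two lemmas on cubic forms}

\begin{lemma}\label{l:bu}
If $T(w,w,w)$ vanishes on the common zeros in $\C^n$ of $k\ge1$ forms of degree one or two, then $\br T\le2k$.
\end{lemma}

\proof
Let $g=(g_1,\dots,g_k)$ be the forms. Then $g/\|g\|$ maps $\{T(w,w,w)=1\}$ to $S^{2k-1}\subset\C^k$. Let a cube root of unity $\zeta$ act on the source by multiplication, and on the $i$th coordinate of the target by $\zeta^{\deg g_i}$. The map is equivariant and the action on the sphere is free. Theorems \ref{th:km} and \ref{th:dold} give $\br T-2<2k-1$. \hfill$\Box$
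\endproof

For $z\in X$ define the cone
$$\Sigma_z=\{w\in\Sing T_z:\ G_z(w)=0,\ H_z(w,w)=0\}.$$
It involves only three derivatives, but it controls all of them.

\begin{lemma}\label{l:lines}
For generic $z\in X$ we have $z+\Sigma_z\subset X$.
\end{lemma}

\proof
Over a generic $z$, only those irreducible components of $\{(z,w):z\in X,\ w\in\Sigma_z\}$ that dominate $X$ occur. By generic smoothness, a dense set of points of such a component lies on holomorphic sections $z\mapsto w(z)$, defined on open subsets of $X$ where $G_z\ne0$. It is enough to show that $D^jF(z)(w,\dots,w)=0$ along such a section for every $j\ge1$.

Let $V_j=D^jF(z)(w,\dots,w,\cdot)$. We know that $V_1(w)=V_2(w)=0$ and $V_3=0$. Whenever $V_j(w)=0$ identically, differentiation along a tangent vector $v\in\ker V_1$ gives
\begin{equation}\label{eq:diff}
V_{j+1}(v)+jV_j(\partial_vw)=0 .
\end{equation}
The cases $j=1,2$ read $V_1(\partial_vw)=-V_2(v)$ and $V_2(\partial_vw)=0$.

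We claim that $V_j=\alpha_jV_1+\beta_jV_2$ with holomorphic $\alpha_j,\beta_j$. This is clear for $j\le3$. If it holds for $j$, then $V_j(w)=0$, and \eqref{eq:diff} gives $V_{j+1}(v)=j\alpha_jV_2(v)$ for all $v\in\ker V_1$. So $V_{j+1}-j\alpha_jV_2$ is a holomorphic multiple of $V_1$. The claim follows by induction, and it implies $V_j(w)=0$ for all $j$. \hfill$\Box$
\endproof

\subsection{An explicit sweeping family}

Let $r=\rho(F)$, and fix a tuple of vectors $\omega=(a_0,\dots,a_r,c_0,\dots,c_{r+2})$. For $\tau\in\C^{r+2}$ and $\lambda\in\C^{r+1}$ put $z=c_0+\sum_{i\ge1}\tau_ic_i$ and $a(\lambda)=\sum_i\lambda_ia_i$. Let $Y(\tau,\lambda)$ be the set of points $z+w\in\C^n$ satisfying
\begin{equation}\label{eq:Y}
\begin{array}{ll}
H_z(w,w)=0,\quad & T_z(a_i,w,w)=0\quad(0\le i\le r),\\[2pt]
G_z(w)=0, & T_z(a(\lambda),w,\cdot)=0 .
\end{array}
\end{equation}
The first line consists of $r+2$ quadratic equations, and the second line is linear in $w$. Call $(\tau,\lambda)$ {\it valid} if $\lambda\ne0$ and $Y(\tau,\lambda)\subset X$. Call $\omega$ {\it good} if the sets $Y(\tau,\lambda)$ with valid parameters cover a dense subset of $X$. Their union is constructible, so Euclidean and Zariski density agree.

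\begin{theorem}\label{th:sweep}
Almost every real $\omega$ is good. Moreover,
$$\rho(F)/4\le\kappa(F)\le3\rho(F)+6 .$$
\end{theorem}

\proof
{\it Step 1: validity.} Fix $z\in X$. For $w\notin\Sing T_z$, the linear map
$$a=(a_0,\dots,a_r)\longmapsto(T_z(a_i,w,w))_{0\le i\le r}$$
is onto. By the Bertini--Sard theorem, a generic $a$ therefore has the following property:
\begin{itemize}
\item[$(*)$] if $w\notin\Sing T_z$ and $T_z(a_i,w,w)=0$ for all $i$, then the linear forms $T_z(a_i,w,\cdot)$ are independent.
\end{itemize}
The property is constructible in $(z,a)$. So for generic $a$ there is a dense Zariski open set $X_a\subset X$ on which both $(*)$ and Lemma \ref{l:lines} hold. Fix such an $a$. If $z\in X_a$ and $\lambda\ne0$, then $(*)$ forces every solution $w$ of \eqref{eq:Y} into $\Sigma_z$. Hence $(\tau,\lambda)$ is valid.

{\it Step 2: density.} For $z\in X$ let
$$\Sigma'_z=\{w\in\Sigma_z:\ \rank T_z(w,\cdot,\cdot)\le r\}.$$
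The cone $\Sing T_z$ has a component of codimension at most $r$. On this component the Jacobian $2T_z(w,\cdot,\cdot)$ of the defining equations has rank at most $r$. Thus $\Sigma'_z$ is a nonempty closed cone of dimension at least $n-r-2$.

It follows that $\{(z,w):z\in X,\ w\in\Sigma'_z\}$ has an irreducible component $Z$ that dominates $X$ and has dimension at least $(n-1)+(n-r-2)$. This component is closed and invariant under scaling of $w$, so it contains $X\times\{0\}$. By Lemma \ref{l:lines}, the map $(z,w)\mapsto z+w$ sends $Z$ onto $X$. Its restriction to the dense part of $Z$ over $X_a$ is dominant. Hence, for generic $x\in X$, the set
$$\{z\in X_a:\ x-z\in\Sigma'_z\}$$
is nonempty and has codimension at most $r+2$ in $\C^n$. It therefore meets $c_0+{\rm span}(c_1,\dots,c_{r+2})$ for generic $c$. By constructibility, for generic $c$ this holds for generic $x\in X$.

Take such a common point $z$, and let $w=x-z$. Since $T_z(w,\cdot,\cdot)$ has rank at most $r$, there is $\lambda\ne0$ with $T_z(a(\lambda),w,\cdot)=0$. So $x\in Y(\tau,\lambda)$ with valid parameters, and $\omega$ is good. The real $\omega$ that are not good form a semialgebraic set, which has measure zero by Fubini's theorem.

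{\it Step 3: the inequalities.} Fix a good $\omega$. Up to scaling of $\lambda$, the family has $2r+2$ parameters. Its members with $\rank T_z(a(\lambda),\cdot,\cdot)\ge2r+4$ therefore cover a set of dimension at most $n-2$. So a generic point of $X$ lies on a valid member defined by at most $(r+2)+1+(2r+3)=3r+6$ equations.

Conversely, let $z\in\{q_1=\dots=q_k=0\}\subset X$. Write $q_i(z+w)$ as the sum of a linear form and a quadratic form in $w$. If these $2k$ forms vanish at $w$, then $z+\C w\subset X$, and so $T_z(w,w,w)=0$. Lemma \ref{l:bu} gives $\br T_z\le4k$. \hfill$\Box$
\endproof

\section{Deciding intersection when the sweeping number is small}

The family \eqref{eq:Y} is complex, and it covers only a dense part of $X$. The real intersection we look for might lie entirely outside that part. We therefore use the family only to generate candidate points, and test the candidates with the original polynomials.

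\subsection{A rational map that approaches every component}

Let $g_i(y)=y^TA_iy+2b_i^Ty+c_i$, $1\le i\le k$, be real quadratics on $\R^N$. Put $\Delta_i={\rm diag}(1^{i-1},\dots,N^{i-1})$. For $t\in\R^k$, let $B(t)$ be the $N\times k$ matrix with columns $(1,t_i,\dots,t_i^{N-1})^T$. For $\theta=(\epsilon,\mu,\nu,t,\xi)\in\R^2\times(\R^k)^3$ define
\begin{equation}\label{eq:y}
\begin{aligned}
S(\theta)&=\sum_i\nu_i(A_i+\epsilon\Delta_i)+\mu B(t)B(t)^T,\\
y(\theta)&=S(\theta)^{-1}\Big(B(t)\xi-\sum_i\nu_ib_i\Big).
\end{aligned}
\end{equation}
The constant terms $c_i$ do not occur in \eqref{eq:y}.

\begin{lemma}\label{l:few}
If $\Omega=\{g_1<0,\dots,g_k<0\}$ is bounded, then each connected component of $\Omega$ contains a point $y(\theta)$ with $\det S(\theta)\ne0$.
\end{lemma}

\proof
Consider the pairs $([\alpha:\beta],[\nu])\in\mathbb{P}^1(\C)\times\mathbb{P}^{k-1}(\C)$ for which the matrix $\sum_i\nu_i(\alpha A_i+\beta\Delta_i)$ has corank at least $k$. Their projection to $\mathbb{P}^1(\C)$ is Zariski closed. It omits $[0:1]$, since a nonzero polynomial of degree less than $k$ has fewer than $k$ roots. So the projection is finite. Hence, for small $\epsilon>0$ and all $\nu\ne0$, the matrix $S_0=\sum_i\nu_i(A_i+\epsilon\Delta_i)$ has corank less than $k$.

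Let $g_i^\epsilon=g_i+\epsilon y^T\Delta_iy\ge g_i$. For small $\epsilon$, the part of the given component where all $g_i^\epsilon<0$ is nonempty, open and bounded. The product $\prod_i(-g_i^\epsilon)$ vanishes on its boundary, so it has an interior maximizer $y^*$. Stationarity gives $S_0y^*=-\sum_i\nu_ib_i$, with $\nu_i=-1/g_i^\epsilon(y^*)>0$.

The vectors $(1,s,\dots,s^{N-1})$ span $\R^N$. So we can choose $t_1,\dots,t_k$ in turn to make $B(t)^T$ injective on $\ker S_0$. A Schur complement shows that $S_0+\mu B(t)B(t)^T$ is invertible for small $\mu>0$. With $\xi=\mu B(t)^Ty^*$ we get $y(\theta)=y^*$. \hfill$\Box$
\endproof

\begin{proposition}\label{p:map}
Let each of $F_1,\dots,F_l$ be irreducible or quadratic, and let $\kappa=\sum_j\kappa(F_j)$. Suppose that good integer tuples $\omega_j$ of bit length $(lnd)^{O(1)}$ are given for the non-quadratic $F_j$. In time $(lnd)^{O(\kappa)}L^{O(1)}$ one can compute a rational map $\Xi$ from $\R^{O(\kappa)}$ to $\R^n$, of degree $(lnd)^{O(1)}$, such that the closure of its image meets every connected component of
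$$\mathcal{P}=\{x\in\R^n:\ F_1(x)=\dots=F_l(x)=0\}.$$
\end{proposition}

\proof
Let $X_j$ be the complex zero set of $F_j$, and let $Y_j$ be its family \eqref{eq:Y}. For quadratic $F_j$ take $Y_j=X_j$, with the single quadratic equation $F_j=0$. Collect the real and imaginary parts of all parameters in a vector $u$. By Theorem \ref{th:sweep}, $u$ has $O(\kappa)$ entries.

In the unknown $y=(x,x^1,\dots,x^l)\in\R^n\times(\C^n)^l$, consider the real quadratic inequalities
\begin{equation}\label{eq:sys}
\begin{gathered}
\|x\|^2<R,\qquad \sum_j\|x^j-x\|^2<\delta^2,\qquad \sum_j\sum_\ell|\ell(x^j)|^2<\eta,\\
\pm{\rm Re}\,\varphi(x^j)<\eta,\qquad \pm{\rm Im}\,\varphi(x^j)<\eta .
\end{gathered}
\end{equation}
Here $\ell$ runs over the linear equations of $Y_j(u)$, and $\varphi$ runs over its quadratic equations. There are $O(\kappa)$ inequalities, and their coefficients are polynomials in $u$ of degree $O(d)$. Let $\Xi(u,\theta)$ be the $x$-part of \eqref{eq:y} for this system. It does not depend on $R,\delta,\eta$. Cramer's rule and interpolation give the stated degree and time.

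Let $C$ be a component of $\mathcal P$. Choose $x^*\in C$ and $R>\|x^*\|^2$. Let $C_1$ and $C_2$ be the intersections of $C$ and $\mathcal P\setminus C$ with the ball $\|x\|^2\le R$. These are disjoint compact sets. Take any $a>0$ so small that their open $a$-neighbourhoods $U_1,U_2$ are disjoint. We now choose $\delta,u,\eta$ in this order.
\begin{itemize}
\item By compactness, there is $\delta>0$ such that every point of the ball within distance $\delta$ of each $X_j$ lies in $U_1\cup U_2$.
\item By goodness, there are valid parameters $u$ and points $x^{*j}\in Y_j(u)$ with $\sum_j\|x^{*j}-x^*\|^2<\delta^2$.
\item For small $\eta>0$, every solution of \eqref{eq:sys} has $x\in U_1\cup U_2$. Otherwise a limit as $\eta\to0$ would have $x^j\in Y_j(u)\subset X_j$ for all $j$, against the choice of $\delta$.
\end{itemize}
The solution set of \eqref{eq:sys} is bounded and contains $(x^*,x^{*1},\dots,x^{*l})$. The component of this point projects into $U_1$. By Lemma \ref{l:few}, $\Xi$ takes a value in $U_1$. Since $a$ can be arbitrarily small, the closure of the image meets $C_1$. \hfill$\Box$
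\endproof

\subsection{The decision procedure}

\begin{theorem}\label{th:alg}
Let each of $F_1,\dots,F_l$ be irreducible or quadratic, let $\kappa=\sum_j\kappa(F_j)$, and let $E\subset\{1,\dots,l\}$. There is a randomized algorithm, which is not given $\kappa$, for deciding whether
$$\mathcal{S}=\{x\in\R^n:\ F_j(x)=0\ (j\in E),\ F_j(x)\ge0\ (j\notin E)\}$$
is nonempty. With probability at least $3/4$ it answers correctly in time $(lnd)^{O(\kappa)}L^{O(1)}$. It never declares an empty set to be nonempty.
\end{theorem}

\proof
First we compute $\rho(F)$ for each non-quadratic $F=F_j$. A generic line meets $X$, and it does so only at points $z$ with $\br T_z=\rho(F)$. A generic affine $r$-plane meets $\Sing T_z$ exactly when $r\ge\br T_z$. For $r=0,1,\dots,n$, draw a random line and a random $r$-plane. Test whether the equations $F(z)=0$, $T_z(w,w,\cdot)=0$ have a complex solution with $z$ on the line and $w$ in the plane, and stop at the first success. The test has $2r+2$ real unknowns, so it takes time $(lnd)^{O(r+1)}L^{O(1)}$.

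Next draw the tuples $\omega_j$ at random. Goodness is expressed by a formula with three quantifier blocks: for all $x\in X$ and $\epsilon>0$, there are $\tau$, $\lambda\ne0$ and $x'\in Y(\tau,\lambda)$ with $\|x-x'\|<\epsilon$, such that $F$ vanishes at all points of $Y(\tau,\lambda)$. By Lemma \ref{l:random} and Theorem \ref{th:sweep}, integers of bit length $(lnd)^{O(1)}$ make all the random choices succeed with probability at least $3/4$.

For each $J\supset E$, let $\Xi_J$ be the map of Proposition \ref{p:map} for $(F_j)_{j\in J}$, with $\Xi_\emptyset=0$. Declare $\mathcal S$ nonempty if, for some $J$,
\begin{equation}\label{eq:test}
(\exists R)(\forall\eta>0)(\exists v\in{\rm dom}\,\Xi_J)\quad
\begin{cases}
\|\Xi_J(v)\|^2\le R,\\
|F_j(\Xi_J(v))|<\eta& (j\in E),\\
F_j(\Xi_J(v))>-\eta& (j\notin E).
\end{cases}
\end{equation}
The blocks have sizes $1$, $1$ and $O(\kappa)$. After clearing denominators, the degrees are $(lnd)^{O(1)}$. There are at most $2^l\le2^\kappa$ sets $J$, so Theorem \ref{th:qe} gives the time bound.

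If \eqref{eq:test} holds, then $\mathcal S\ne\emptyset$ by compactness, whatever the random choices were. Conversely, choose $x\in\mathcal S$ for which $J=\{j:F_j(x)=0\}$ is maximal. Let $C$ be the component of $x$ in the real set $\{F_j=0,\ j\in J\}$. The set $C\cap\mathcal S$ is closed in $C$. It is also open in $C$, since by maximality the other $F_j$ are positive on it. Hence $C\subset\mathcal S$, and Proposition \ref{p:map} yields \eqref{eq:test}. \hfill$\Box$
\endproof

For two equations, \eqref{eq:test} asks whether $F_1^2+F_2^2$ tends to zero along a bounded sequence of candidates. It thus combines the two tests of \cite{NSX}, for the value and for its attainment.

\section{Hardness when the sweeping number is large}

In this section $F$ is irreducible and is given with a {\it Slater pair}: rational points $u^-,u^+$ of bit length at most $L$ with $F(u^-)<0<F(u^+)$. Every segment joining a point near $u^-$ to a point near $u^+$ meets $X$, while a generic line misses any given variety of dimension $n-2$. So the real points are Zariski dense in $X$.

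\subsection{A normal form at a generic point}

\begin{lemma}\label{l:hess}
For generic $z\in X$ we have $\rank H_z\ge\rho(F)/2-1$.
\end{lemma}

\proof
Near a generic point of $X$, the spaces $\ker G_z\cap\ker H_z$ have constant dimension. So each of their vectors $w$ extends to a holomorphic section. Differentiating $H_z(w,w)=0$ in the tangent direction $w$ gives $T_z(w,w,w)=0$. By Lemma \ref{l:bu}, $\rho(F)\le2(\rank H_z+1)$. \hfill$\Box$
\endproof

\begin{lemma}\label{l:free}
Let $\br T>M^2+2$, and let $\Lambda$ be a space of linear forms of dimension at most two. For generic $a_1,\dots,a_M$, the forms $T(a_i,a_j,\cdot)$, $i\le j$, are linearly independent modulo $\Lambda$.
\end{lemma}

\proof
Consider the closed cones
$$B_t=\Big\{(b_1,\dots,b_t):\ \sum_iT(b_i,b_i,\cdot)\in\Lambda\Big\}\subset(\C^n)^t .$$
The cone $B_1$ is a linear section of $B_t$, and $\Sing T$ is cut out of $B_1$ by two homogeneous equations. So ${\rm codim}\,B_t\ge{\rm codim}\,B_1\ge\br T-2>M^2$.

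A dependence modulo $\Lambda$ has a nonzero symmetric coefficient matrix. Write it as $CC^T$, where $C$ is a complex $M\times t$ matrix of rank $t$. The dependence says that $aC\in B_t$, where $a=(a_1,\dots,a_M)$. For fixed $C$ the map $a\mapsto aC$ is onto, so this condition has codimension greater than $M^2$. As $C$ has at most $M^2$ entries, a generic $a$ satisfies it for no $C$. \hfill$\Box$
\endproof

Call a quantity {\it moderate} if its absolute value is at most $2^{(ndL)^{O(1)}}$, with a bound that does not depend on the accuracy $\eta$ below.

\begin{lemma}\label{l:frame}
Let $m\ge1$, $\rho(F)\ge1300m^8$ and $0<\eta<1$. In time polynomial in $n,d,L,\log(1/\eta)$, and with probability at least $3/4$, one can compute a sign $\sigma$ and rational vectors $p,e,v_i,b_{ij}$ $(1\le i\le j\le m)$ of moderate norm with the following property. If $G,H,T$ are the derivatives of $\sigma F$ at $p$, then up to errors of at most $\eta$:
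\begin{itemize}
\item[\rm(i)] $F(p)=0$ and $G(e)=1$;
\item[\rm(ii)] $G$ and $H(e,\cdot)$ vanish on all $v_i$ and $b_{ij}$;
\item[\rm(iii)] $H(v_i,v_j)=2\delta_{ij}$ and $T(v_i,v_j,v_k)=0$;
\item[\rm(iv)] $T(v_i,v_j,b_{kl})=\delta_{ik}\delta_{jl}$ for $i\le j$ and $k\le l$.
\end{itemize}
\end{lemma}

\proof
We work with precision $\eta'$, equal to $\eta$ divided by a sufficiently large moderate number. Put $M=36m^4$. Then $\rho(F)>M^2+2$ and $\rho(F)/2-1\ge M$.

{\it Step 1: the point.} For vectors $e_0,a_1,\dots,a_M$, let $\Theta(z)$ be the product of $G_z(e_0)$, of $\det(H_z(a_i,a_j))$, and of the Gram determinant of the linear forms
\begin{equation}\label{eq:forms}
G_z,\qquad H_z(e_0,\cdot),\qquad T_z(a_i,a_j,\cdot)\quad(i\le j).
\end{equation}
Apply Lemmas \ref{l:hess} and \ref{l:free} at a generic real point of $X$. They show that, for almost all real $e_0,a_i$, the polynomial $\Theta$ does not vanish identically on $X$. Then almost every line misses the complex set $\{F=\Theta=0\}$.

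The sign of $F$ is constant on cubes about $u^-$ and $u^+$ whose radius has moderate inverse. Draw the endpoints of a segment $z(t)$, $0\le t\le1$, from grids in these cubes, and draw $e_0,a_i$ from an integer grid. By Lemma \ref{l:random}, polynomially many bits make $F(z(t))$ and $\Theta(z(t))$ coprime with probability at least $3/4$. Their B\'ezout identity has coefficients of polynomial bit length. So $|F(z(t))|+|\Theta(z(t))|$ has moderate inverse, uniformly on $[0,1]$.

Bisection gives a rational point $p$ on the segment with $|F(p)|\le\eta'$, and then $1/\Theta(p)$ is moderate. Each of the three factors of $\Theta(p)$ is moderate. Hence $G_p(e_0)$, the eigenvalues of $(H_p(a_i,a_j))$, and the least singular value of the family \eqref{eq:forms} at $p$ all have moderate inverses.

{\it Step 2: the quadratic term.} At least half of these eigenvalues have a common sign $\sigma$. Let $G,H,T$ refer to $\sigma F$, and put $e=e_0/G(e_0)$. Approximate diagonalization gives a rational linear map $C:\R^{18m^4}\to{\rm span}(a_i)$ of moderate norm such that the matrix of $H\circ C$ is $2I$ up to $\eta'$.

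{\it Step 3: the cubic term.} Let $T'=T\circ C$. We first describe the construction in exact arithmetic. Choose orthonormal vectors $u_1,\dots,u_{4m^2}$ in turn, with
$$T'(u_i,u_j,u_k)=0\quad(i\le j<k),\qquad G(Cu_k)=H(e,Cu_k)=0 .$$
Each $u_k$ is subject to at most $8m^4+2m^2+1<18m^4$ linear conditions, so this is possible. Split the sequence into $2m$ consecutive blocks of length $2m$. For $k=2m,\dots,1$, choose a unit vector $w_k$ in the span of the $k$th block with $T'(w_k,w_l,w_l)=0$ for all $l>k$. These are fewer than $2m$ linear conditions.

Now $T'(w_i,w_j,w_k)=0$ unless $i=j=k$. A cubic form is odd, so it has a zero on the unit circle in the plane of $w_{2i-1},w_{2i}$. Let $v_i$ be the image of this zero under $C$. Then (iii) holds, and (ii) holds for the $v_i$.

In the computation, solve each linear system exactly over $\mathbb Q$, then normalize the solution and round it to precision $\eta'$. Find the zeros on the circles by bisection. Each condition is imposed on the vectors actually computed earlier. So all residuals are moderate multiples of $\eta'$, and the bit lengths do not accumulate.

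{\it Step 4: the dual vectors.} The $v_i$ lie exactly in ${\rm span}(a_i)$. Let $Q$ be their $M\times m$ coefficient matrix. Since $(H(v_i,v_j))$ is close to $2I$, the least singular value of $Q$ has moderate inverse. The same then holds for the map $c\mapsto QcQ^T$ on symmetric matrices. By Step 1, it also holds for the family $G$, $H(e,\cdot)$, $T(v_i,v_j,\cdot)$, $i\le j$. Conditions (ii) and (iv) on the $b_{kl}$ are therefore solvable linear systems, and their least-norm solutions are rational and moderate. \hfill$\Box$
\endproof

\subsection{The reduction and the dichotomy}\label{sec:dich}

By an {\it ellipsoid} we mean the boundary of a full-dimensional solid ellipsoid, given by a rational quadratic equation.

\begin{theorem}\label{th:hard}
Let $F$ be irreducible and given with a Slater pair. Let a graph have $m$ vertices and edges in total, and let $2\le k\le m$. Assume that $\rho(F)\ge1300m^8$, which holds if $\kappa(F)\ge4000m^8$. In time $(ndL)^{O(1)}$, a randomized algorithm computes, with probability at least $3/4$, an ellipsoid that meets $\{x\in\R^n:F(x)=0\}$ if and only if the graph has a clique of size $k$.
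\end{theorem}

\proof
Let $P$ be the cubic in $m$ variables from Theorem \ref{th:ms}. We have $\gamma_k-\gamma_{k-1}\ge\gamma_k^2-\gamma_{k-1}^2\ge2/(27m^2)$. Choose a rational $\gamma$ between $\gamma_{k-1}$ and $\gamma_k$, at distance at least $1/(30m^2)$ from both.

Let $\delta>0$ be a small rational number, and apply Lemma \ref{l:frame} with $\eta=\delta^8$. Replace $F$ by $\sigma F$. All constants implied by $O(\cdot)$ below are moderate and independent of $\delta$. Let $V$ be the matrix with columns $v_1,\dots,v_m$, one for each variable of $P$, with the vertices listed first. Define
$$Ws=Vs+\delta\sum_{ij\ {\rm edge}}s_{ij}b_{ij},\qquad h(s)=\tfrac12H(Ws,Ws).$$
By (iii) and (iv), for $\|s\|\le2$,
\begin{equation}\label{eq:hT}
h(s)=(1+O(\delta))\|s\|^2,\qquad \tfrac16T(Ws,Ws,Ws)=\delta P(s)+O(\delta^2).
\end{equation}
In particular $W$ is injective. Note that $m<\rho(F)\le n$. Complete $W$ to an invertible matrix $(W,W')$ by adding standard basis vectors, and put
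$$x(s,s')=p+\delta^2Ws-(\delta^4+\gamma\delta^7)e+\delta^8W's' .$$
This is an invertible rational affine map. The output is the ellipsoid
$$\mathcal E=\{x(s,s'):\ h(s)+\|s'\|^2=1\}.$$

Expand $F$ about $p$ at a point of $\mathcal E$. By (i) and (ii), the terms of order zero and one give $-\delta^4-\gamma\delta^7+O(\delta^8)$. By (ii), the term of order two is $\delta^4h(s)+O(\delta^8)$. By \eqref{eq:hT}, the term of order three is $\delta^7P(s)+O(\delta^8)$. The remainder is $O(\delta^8)$. Thus
\begin{equation}\label{eq:exp}
F(x(s,s'))=\delta^4\big(h(s)-1\big)+\delta^7\big(P(s)-\gamma\big)+O(\delta^8).
\end{equation}
Let $c$ be the clique number. By \eqref{eq:hT} and homogeneity, the maximum of $P$ on $\{h\le1\}$ is $\gamma_c+O(\delta)$, and it is attained on $\{h=1\}$. Fix $\delta$, with $1/\delta$ moderate, so small that the errors $O(\delta)$ add up to less than $1/(60m^2)$.

\noindent$\bullet$ Case 1: $c<k$. By \eqref{eq:exp}, $F<0$ on all of $\mathcal E$.

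\noindent$\bullet$ Case 2: $c\ge k$. By \eqref{eq:exp}, $F>0$ at a maximizer of $P$ with $h(s)=1$, and $F<0$ at the points with $s=0$. Since $\mathcal E$ is connected, $F$ vanishes somewhere on it. \hfill$\Box$
\endproof

Call a sequence $(F_n)$ of irreducible integer polynomials a {\it uniform family} if the following conditions hold. The number of variables, the degree and the coefficient bit length of $F_n$ are $n^{O(1)}$. Values of $F_n$ at rational points, and a Slater pair, can be computed in polynomial time, with $n$ in unary. The associated problem is
$${\rm(QHI)}\quad\mbox{given $n$ and a rational quadratic $q$, is $F_n=q=0$ solvable over $\R$?}$$

\begin{theorem}\label{th:dich}
Let $(F_n)$ be a uniform family.
\begin{itemize}
\item[\rm(a)] If $\kappa(F_n)$ is bounded, {\rm(QHI)} is solvable in randomized polynomial time.
\item[\rm(b)] If $\kappa(F_n)\ge n^\epsilon$ for some $\epsilon>0$ and all large $n$, then {\rm(QHI)} is NP-hard under randomized reductions, even for ellipsoids.
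\item[\rm(c)] Assume that, for some $c>0$ and all large $m$, the clique problem on graphs with at most $m$ vertices and edges in total needs circuits of size $2^{m^c}$. Then {\rm(QHI)} is solvable in randomized quasi-polynomial time if and only if $\kappa(F_n)\le(\log n)^{O(1)}$.
\end{itemize}
\end{theorem}

\proof
Theorem \ref{th:alg} gives (a) and the ``if'' part of (c). Theorem \ref{th:hard} gives (b). Now suppose that (QHI) has a randomized quasi-polynomial algorithm, and put $m_n=\lfloor(\kappa(F_n)/4000)^{1/8}\rfloor$. By Theorem \ref{th:hard}, clique problems of size at most $m_n$ can be solved with bounded error in time $2^{(\log n)^{O(1)}}$. Amplifying by majority vote and fixing the random bits gives circuits of size $2^{(\log n)^{O(1)}}$. The assumption forces $m_n\le(\log n)^{O(1)}$. \hfill$\Box$
\endproof

To prove hardness for a given family, it now suffices to inspect one third derivative at one point of each hypersurface.

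\begin{example}
Let $F=x_1^d+\dots+x_n^d-1$ with $d\ge3$. At a point of $X$ with no zero coordinate, $T_z$ is diagonal with nonzero entries. So $\rho(F)=n$.
\end{example}

\begin{example}
Let $F$ be the determinant of an $n\times n$ matrix, $n\ge3$, and let $z={\rm diag}(1,\dots,1,0)$. Perturb $z$ by entries $d_i$ on the diagonal, $r_i$ in the last row and $c_i$ in the last column, for $i<n$. The cubic term is $-\sum_ir_ic_i\sum_{j\ne i}d_j$. The $n-1$ forms $\sum_{j\ne i}d_j$ are independent, so this cubic restricts to $s_1^3+\dots+s_{n-1}^3$. By \eqref{eq:br}, $\rho(F)\ge n-1$, and Theorem \ref{th:dich}(b) applies.
\end{example}

\section{Hypersurfaces of fixed degree}\label{sec:comp}

In fixed degree, the moving quadrics of Definition \ref{def:kappa} can be replaced by level sets of fixed real quadratics.

\begin{theorem}\label{th:comp}
Let $F$ be a real irreducible polynomial of degree $d$. Then $F=\Phi(q_1,\dots,q_k)$ for a real polynomial $\Phi$ and real quadratics $q_i$, where $k\le(\kappa(F)+1)^{C_d}$ and $C_d$ depends only on $d$. If $d\le4$, then $\Phi$ can be taken quadratic.
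\end{theorem}

\proof
For a polynomial $f$, let $\beta(f)$ be the maximum of $\br D^3f(x)$ over all complex $x$. A generic $x\in\C^n$ lies on a line that meets $X$ in $d$ distinct points. By interpolation, $T_x$ is a linear combination of the values of $T$ at these points. So $\beta(F)\le d\rho(F)\le4d\kappa(F)$, by \eqref{eq:br} and semicontinuity.

Let $\deg f\le d$. Each homogeneous part of $f$ is a linear combination of $d+1$ dilates of $f$. Each directional derivative is a linear combination of $d+1$ translates. Both operations therefore multiply $\beta$ by at most $d+1$. By induction on the degree, it suffices to prove the following claim.

{\it A real form $f$ of degree $e\ge3$ with $\beta(f)<m$ is a real polynomial in its derivatives of orders $1,\dots,e-1$ along some $m$ real vectors.}

We argue as in \cite{BDLZ}. For every real $n\times m$ matrix $A$ we have $\beta(f\circ A)<m$. This is a Zariski closed condition on forms of degree $e$ in $m$ variables, and $s_1^e+\dots+s_m^e$ violates it. Let $\Psi$ be a nonzero real polynomial of least degree that vanishes at all the forms $f\circ A$. The powers $(c^Ts)^e$ span the space of forms. So for some real $c$, the derivative $\Psi'$ of $\Psi$ in the direction $(c^Ts)^e$ is not zero. By minimality, $\Psi'(f\circ A)\ne0$ for some $A$.

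For all $x\in\R^n$, the polynomial $\Psi$ vanishes at the following form in $s$:
$$f\big(As+(c^Ts)x\big)=f(As)+\sum_{j=1}^{e}\frac{(c^Ts)^j}{(e-j)!}\,D^{e-j}f(x)(As,\dots,As).$$
The $j$th summand has degree $j$ in $x$. Expand $\Psi$ about $f\circ A$, and take the part of degree $e$ in $x$. This expresses $\Psi'(f\circ A)f(x)$ as a polynomial in the derivatives of $f$ of orders $1,\dots,e-1$ along the columns of $A$. The claim follows.

The resulting generators are linear and quadratic forms. Since they are homogeneous, $F$ is a combination of products of them of degree at most $d$ in $x$. If $d\le4$, each such product splits into two factors of degree at most two. Adding the pairwise products of the linear generators to the list makes $\Phi$ quadratic. \hfill$\Box$
\endproof

Thus, for a uniform family of quartics and under the assumption of Theorem \ref{th:dich}(c), (QHI) is solvable in randomized quasi-polynomial time exactly when $F_n$ is a quadratic function of polylogarithmically many quadratics. The next example shows that Theorem \ref{th:comp} needs the bound on the degree. In particular, Theorem \ref{th:alg} covers more than compositions with few quadratics.

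\begin{example}
Let $F=\sum_{j=2}^nx_1^jx_j^2-1$ with $n\ge3$. It is irreducible, and fixing $x_1$ shows that $\kappa(F)\le2$. Suppose that $F=\Phi(q_1,\dots,q_k)$. By the chain rule, every Hessian of $F$ lies in the span of the $D^2q_i$, up to a matrix of rank at most $k$. Take $k+1$ points with distinct positive values of $x_1$. Some nontrivial combination of their Hessians has rank at most $k(k+1)$. Its block in $x_2,\dots,x_n$ is a combination of the matrices ${\rm diag}(2x_1^j)$. This block has at most $k$ zeros on the diagonal, because generalized Vandermonde matrices with distinct positive nodes are nonsingular. Hence $n-1-k\le k(k+1)$, that is, $k\ge\sqrt n-1$.
\end{example}

\section{Conclusion and Discussion}

For an irreducible hypersurface with a Slater pair, the sweeping number controls the cost of deciding whether a quadric meets it. When the number is small, three derivatives of $F$ reveal a sweeping family, and the search reduces to $O(\kappa)$ variables. When it is large, the same derivatives allow a graph to be encoded in a small ellipsoid near a generic real point.

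Several questions remain. Under the assumption of Theorem \ref{th:dich}(c), the two bounds determine the quasi-polynomial cases, but not the polynomial ones when $\kappa$ grows slowly. We have not tried to optimize the exponent $1/8$. Both procedures use random choices, and we do not know deterministic versions. The reduction uses ellipsoids of exponentially small size, so it concerns exact intersection and does not prove hardness at a fixed tolerance. Finally, Theorem \ref{th:alg} applies to systems, whereas Theorem \ref{th:hard} concerns one hypersurface. It would be interesting to find the corresponding invariant for varieties of large codimension.

\end{document}
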